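# Policy iteration with a switching margin: total rewards without strong convergence

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns Howard's (1960) policy iteration method for Markov decision processes with the total expected reward criterion. For a countable state space, Van Hee and Van der Wal (1977, theorem 5) showed that the method converges to the value function if the model is strongly convergent, that is, if the expected reward after time $n$ vanishes uniformly over all strategies. Outside this class two things can go wrong. An improvement step may postpone a reward for ever and so lower the value. The values may also increase to the wrong solution of the optimality equation. We remove the first obstacle by a small change in the method, and we determine exactly when the second can occur.

The change is that an action is replaced only if the one-step gain exceeds a small fraction of the positive part of the current value. We assume that the supremum of the expected total positive reward is finite in each state, and that the value of the initial stationary strategy is integrable under every action. For a countable state space and arbitrary actions we prove the following.

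- The values always increase to a solution of the optimality equation. Every run converges to the value function **if and only if** from each state there are nearly optimal strategies that eventually coincide with the initial one (theorem 2). This covers all strongly convergent models. It also covers all models with nonnegative rewards, where the unmodified method can cycle.
- We characterize the thresholds, depending on the current value only, that make an improvement step safe in all models (theorem 4). Constant thresholds do not suffice.
- If the above condition holds and all stationary strategies are equalizing, a suitable fixed threshold makes the strategies themselves converge, and their limit is uniformly nearly optimal (theorem 5).

For Borel state and action spaces and a Borel initial strategy, we obtain monotone convergence everywhere under the same condition, with the candidate actions drawn from a countable list (theorem 6).

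The earlier results known to us for infinite state spaces exclude the first obstacle by hypothesis. They assume strong convergence (see also Van der Wal (1981)), nonpositive rewards (Strauch (1966)), regularity of the strategies generated (Bertsekas (2017)), or unique solvability of the evaluation equations (Peng, Stachurski and Yang (2026)). In finite models with nonnegative rewards it suffices to keep the old action in case of a tie (Puterman (1994, section 7.2)); our margin is an infinite-state replacement for that rule. Other remedies perturb the rewards (Bertsekas and Yu (2016)) or replace the evaluation step by a stopping problem, in which case successive strategies need not improve (Yu and Bertsekas (2015)). We leave the rewards and the evaluation step unchanged.

We now describe the model. The *state space* $S$ is countable, except in section 6, and the *action space* $A$ is an arbitrary nonempty set. Action $a$ in state $i$ yields a real reward $r(i,a)$, and the next state has distribution $Q(\cdot|i,a)$. A *decision rule* $f:S\to A$ determines a reward function $r_f$ and a transition probability $P_f$. A *strategy* is a sequence $R=(g_0,g_1,\dots)$ of decision rules, and $f$ also denotes the stationary strategy $(f,f,\dots)$. The state and action at time $n$ are $X_n$ and $A_n$. We write $\mathbb E_{i,R}$ for expectation from state $i$, and $\mathbb E_R$ for the corresponding function on $S$. Our standing assumption is

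$$u:=\sup_R\mathbb E_R\sum_{n=0}^\infty r^+(X_n,A_n)<\infty\quad\text{in every state}.\tag{1.1}$$

Then $v_R:=\mathbb E_R\sum_n r(X_n,A_n)$ exists in $[-\infty,\infty)$, and $v:=\sup_Rv_R$ is the *value function*. History dependence and randomization would not change $v$ (Van Hee (1975)). The optimality equation of positive dynamic programming (Blackwell (1967)) gives

$$r_f^++P_fu\le u\quad\text{for all }f.\tag{1.2}$$

Put $L_fw:=r_f+P_fw$ and $Uw:=\sup_fL_fw$. These operators are monotone, $Uu\le u$, and $L_fv_f=v_f$. We use the following terms.

i) A decision rule $f$ is *admissible* if $P_gv_f>-\infty$ for all $g$. In that case $v_f$ is finite.

ii) The model is *strongly convergent* if $t_n:=\sup_R\sum_{k\ge n}|\mathbb E_Rr(X_k,A_k)|$ is finite for all $n$ and tends to $0$. This is equivalent to the definition of Van Hee and Van der Wal (1977), by their theorems 1 and 3.

iii) The model is *equalizing* if $\limsup_kP_g^kv\le0$ for all $g$. Every model with $r\le0$ is equalizing.

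iv) A function $h:S\to[0,\infty)$ is *excessive* if $P_gh\le h$ for all $g$.

Limits, suprema and inequalities of functions are pointwise, $x^\pm:=\max(0,\pm x)$, and $e$ is the constant function $1$.

## 2. Successive approximations from a stationary strategy

In this section we identify the limit that policy iteration is guaranteed to reach. The material is elementary; compare Bertsekas (2017, section 3).

Fix an admissible decision rule $f_0$. Put $v_0:=v_{f_0}$ and $W:=\{w:v_0\le w\le u\}$. The operator $U$ maps $W$ into itself, since $Uv_0\ge L_{f_0}v_0=v_0$. By admissibility and monotone convergence,

$$w_n\uparrow w\text{ in }W\quad\text{implies}\quad L_gw_n\uparrow L_gw\ \text{ for all }g,\quad Uw_n\uparrow Uw.\tag{2.1}$$

The sequence $U^nv_0$ is nondecreasing, and we denote its limit by $\bar v$. The condition that replaces strong convergence is the following.

**Condition H.** For every $i\in S$ and $\varepsilon>0$ there is a strategy $R$ with
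$$v_R(i)\ge v(i)-\varepsilon\quad\text{and}\quad\limsup_{N\to\infty}\mathbb E_{i,R}\,v_0(X_N)\ge0 .$$

**Theorem 1.**

i) $U\bar v=\bar v$, and $\bar v$ is the least $w\in W$ with $Uw\le w$.

ii) $\bar v$ is the supremum of $v_R$ over the strategies that use $f_0$ from some time on. In particular $\bar v\le v$.

iii) $\bar v=v$ if and only if condition H holds.

*Proof:* i) The equation follows from (2.1). If $w\in W$ and $Uw\le w$, then $U^nv_0\le w$ for all $n$.

ii) For $R=(g_0,\dots,g_{N-1},f_0,f_0,\dots)$ we have $v_R=L_{g_0}\cdots L_{g_{N-1}}v_0\le U^Nv_0$. Choosing $g_k$ with $L_{g_k}U^{N-1-k}v_0\ge U^{N-k}v_0-\varepsilon e$ gives $v_R\ge U^Nv_0-N\varepsilon e$.

iii) For every strategy $R$,
$$U^Nv_0\ge\mathbb E_R\sum_{k<N}r(X_k,A_k)+\mathbb E_Rv_0(X_N).$$
The first term on the right tends to $v_R$, so H implies $\bar v\ge v$. Conversely, let $\bar v=v$. By ii) there is a strategy $R$ that eventually uses $f_0$ and has $v_R(i)\ge v(i)-\varepsilon>-\infty$. For large $N$, $\mathbb E_{i,R}v_0(X_N)$ is the tail of the convergent series $\sum_k\mathbb E_{i,R}r(X_k,A_k)$, so it tends to $0$. □

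**Corollary 1.** Condition H holds in each of the following cases.

i) $v_0\ge-Kv^-$ for some constant $K\ge0$; in particular, $v_0\ge0$.

ii) $v_0$ is bounded below, and for all $i$ and $\varepsilon>0$ some strategy with $v_R(i)\ge v(i)-\varepsilon$ almost surely reaches an absorbing state without rewards.

iii) The model is strongly convergent. Such a model is also equalizing, and all its decision rules are admissible.

*Proof:* i) If $v_R(i)$ is finite, then $\mathbb E_{i,R}v^-(X_N)\le\mathbb E_{i,R}\sum_{k\ge N}r^-(X_k,A_k)\to0$.

ii) By bounded convergence, $\mathbb E_{i,R}v_0^-(X_N)\to0$.

iii) For any strategies $R$ and $R'$, the function $\mathbb E_Rv_{R'}(X_N)$ is the expected reward from time $N$ on when we change from $R$ to $R'$ at time $N$. Hence $|\mathbb E_Rv_{R'}(X_N)|\le t_N$. This gives admissibility (take $N=1$) and H. By the proof of theorem 1 ii), $U^mv_0$ is a uniform limit of functions $v_{R'}$, so $P_g^NU^mv_0\le t_N$. Letting $m\to\infty$ gives $P_g^Nv\le t_N$. □

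For nonpositive rewards, case i) is the condition of Yu and Bertsekas (2015) for convergence of successive approximations.

## 3. The policy iteration method

We start from $f_0$ and write $v_n:=v_{f_n}$. The basic form of the method is as follows.

**3.1.** Choose positive numbers $\varepsilon_n\downarrow0$. For $n=1,2,\dots$:

i) choose $g_n$ with $L_{g_n}v_{n-1}\ge Uv_{n-1}-\varepsilon_ne$;

ii) put $f_n(i):=g_n(i)$ if
$$L_{g_n}v_{n-1}(i)>v_{n-1}(i)+\varepsilon_nv_{n-1}^+(i),$$
and put $f_n(i):=f_{n-1}(i)$ otherwise.

The *two-sided* version of 3.1 has $|v_{n-1}(i)|$ in place of $v_{n-1}^+(i)$.

Our proof uses only two properties of this scheme. Let $f,g$ be decision rules with $v_f$ finite, and put
$$d:=L_gv_f-v_f,\qquad B:=\{i:g(i)\ne f(i)\}.$$
The *gain* $d$ vanishes outside $B$. We say that the step from $f$ to $g$ *has a margin* if $d\ge0$ and for every $\eta>0$ there is a $c>0$ such that
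$$d\ge c\,v_f\quad\text{on }B\cap\{v_f\ge\eta\}.$$

A *run* is a sequence $f_0,f_1,\dots$ with these two properties:

(a) each step from $f_{n-1}$ to $f_n$ has a margin;

(b) $\liminf_n\,(Uv_{n-1}-L_{f_n}v_{n-1})(i)=0$ for every $i$.

We need two lemmas. The first is a form of the decomposition underlying the notions of thrifty and equalizing strategies (Dubins and Savage (1965), Hordijk (1974)). The second is the new step.

**Lemma 1.** Let $v_f$ be finite and $d\ge0$. Then $D:=\sum_{k\ge0}P_g^kd$ and $v_g$ are finite, $L_g^kv_f\uparrow v_f+D$, and
$$v_g=v_f+D-\lim_{k\to\infty}P_g^kv_f .$$

*Proof:* By induction and (1.2),
$$v_f+\sum_{j<k}P_g^jd=L_g^kv_f=\sum_{j<k}P_g^jr_g+P_g^kv_f\le u .$$
Hence $D\le u-v_f$. The terms $P_g^jr_g$ and $P_g^kv_f$ are at most $u$ and their sum is at least $v_f$, so they are all finite. Since $\sum_{j<k}P_g^jr_g\to v_g\in[-\infty,\infty)$, the sequence $P_g^kv_f$ converges in $(-\infty,\infty]$. It is bounded above by $u$, so its limit is finite, and so is $v_g$. □

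**Lemma 2.** Let $v_f$ be finite and $d\ge0$.

i) If the step has a margin, or if the model is equalizing, then $v_g\ge L_gv_f\ge v_f$.

ii) If $d\ge c|v_f|$ on $B$ for some $c>0$, then $v_g=\lim_kL_g^kv_f$.

*Proof:* By lemma 1 it suffices to show that $\lim_kP_g^kv_f$ is nonpositive in case i) and zero in case ii). For an equalizing model, i) follows from $v_f\le v$.

Let $\tau$ be the first time $k\ge0$ with $X_k\in B$. We claim that
$$v_f=\mathbb E_g\Big[\sum_{k<\tau}r_g(X_k)+v_f(X_\tau)1_{\{\tau<\infty\}}\Big].\tag{3.2}$$
Under $f$ the sum of the absolute rewards is integrable, by (1.1) and the finiteness of $v_f$. Splitting the total reward at $\tau$ and using the Markov property gives (3.2) with $\mathbb E_f$ and $r_f$. The rules $f$ and $g$ agree outside $B$. So the chain stopped at $\tau$ has the same law under both, and the rewards before $\tau$ are the same. This proves (3.2).

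i) Fix $\eta>0$ and take $c$ from the definition of a margin. On $B$ we have $v_f\le\eta+d/c$. Hence (3.2) gives
$$v_f\le\eta e+p,\qquad p:=\sum_{j\ge0}P_g^j\,(r_g^++d/c).$$
By lemma 1, $p\le u+D/c<\infty$. Thus $P_g^kp$ is the tail of a convergent series and tends to $0$. It follows that $\lim_kP_g^kv_f\le\eta e$, and $\eta$ was arbitrary.

ii) Since $v_g$ is finite, $\sum_jP_g^j|r_g|<\infty$. By (3.2),
$$|v_f|\le\sum_{j\ge0}P_g^j\,(|r_g|+d/c)<\infty,$$
and the same argument gives $P_g^k|v_f|\to0$. □

We can now prove the main result.

**Theorem 2.** Assume (1.1) and let $f_0$ be admissible.

i) Along every run, $v_n$ is nondecreasing, and its limit $\hat v$ satisfies $U\hat v=\hat v$ and $\bar v\le\hat v\le v$.

ii) Both versions of 3.1 produce runs. For the two-sided version, $\hat v=\bar v$.

iii) Every run from $f_0$ has $v_n\uparrow v$ if and only if condition H holds.

In an equalizing model these statements remain true if (a) is weakened to $L_{f_n}v_{n-1}\ge v_{n-1}$.

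*Proof:* i) By lemma 2 i) and induction, all $v_n$ belong to $W$ and
$$v_n\ge L_{f_n}v_{n-1}\ge v_{n-1}.$$
So $v_n\uparrow\hat v\le v$, and $Uv_n\uparrow U\hat v$ by (2.1). From $Uv_n\ge L_{f_n}v_n=v_n$ we get $U\hat v\ge\hat v$. By (b), for each $i$ there is a subsequence along which
$$Uv_{n-1}(i)\le L_{f_n}v_{n-1}(i)+o(1)\le v_n(i)+o(1).$$
Hence $U\hat v\le\hat v$. Theorem 1 i) now gives $\hat v\ge\bar v$.

ii) In both versions every step has a margin, with $c=\varepsilon_n$. So $v_0\le v_n\le u$ for all $n$, and
$$0\le Uv_{n-1}-L_{f_n}v_{n-1}\le\varepsilon_n(e+|v_{n-1}|)\to0,$$
which is (b). In the two-sided version lemma 2 ii) applies. If $v_{n-1}\le\bar v$, then
$$v_n=\lim_kL_{f_n}^kv_{n-1}\le\lim_kU^k\bar v=\bar v.$$
By induction $\hat v\le\bar v$, and equality follows from i).

iii) By i) and ii), all runs converge to $v$ exactly when $\bar v=v$. Apply theorem 1 iii).

The last assertion holds because lemma 2 i) needs no margin in an equalizing model. □

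**Corollary 2.** If $r\ge0$ and (1.1) holds, then procedure 3.1 gives $v_n\uparrow v$ from every initial decision rule.

The iteration of Van Hee and Van der Wal (1977) requires
$$L_{f_n}v_{n-1}\ge\max\{Uv_{n-1}-\varepsilon_ne,\ v_{n-1}\}.\tag{3.3}$$
Their theorem 5 therefore follows from corollary 1 iii) and the last assertion of theorem 2. If $v_0$ and $v$ are bounded, the two-sided version of 3.1 satisfies (3.3) with $\varepsilon_n$ multiplied by a constant. In that case H is also necessary for convergence of all sequences allowed by their iteration.

A particular run may succeed although H fails. Suppose that in state $k\ge1$ one may stop at cost $1+1/k$ or move to $k+1$ at no cost, and let $f_0$ always stop. Then $\bar v(k)=-1$, but the one-sided version of 3.1 can reach $v=0$ in one step.

For procedure 3.1 there is also an error bound, which does not need admissibility.

**Theorem 3.** Assume (1.1) and let $v_0$ be finite. In procedure 3.1 the sequence $v_n$ is nondecreasing, and
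$$v_n\ge U^kv_0-(\varepsilon_{n-k+1}+\dots+\varepsilon_n)(e+u),\qquad 1\le k\le n .$$
In particular, H implies $v_n\uparrow v$.

*Proof:* Lemma 2 i) gives monotonicity. Since $v_{n-1}^+\le u$, it also gives
$$v_n\ge L_{f_n}v_{n-1}\ge Uv_{n-1}-\varepsilon_n(e+u).$$
The function $e+u$ is excessive, so we may iterate this inequality $k$ times and then use $v_{n-k}\ge v_0$. Finally, the proof in theorem 1 that H implies $U^kv_0\uparrow v$ did not use admissibility. □

Theorem 2 also applies to the following two variants.

*One state at a time.* A step has a margin if it changes finitely many actions, each with positive gain. So we may inspect one state per step, each state infinitely often, and change its action to one within $\varepsilon_n$ of the best whenever a positive gain is available. For discounted models, methods of this simplex type were studied by Lee, Epelman, Romeijn and Smith (2017).

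*Inexact evaluation.* Put $\kappa_n:=\varepsilon_n(e+u)$, and suppose we know only a function $\tilde v$ with $|\tilde v-v_{n-1}|\le\kappa_n$. Choose $g_n$ with $L_{g_n}\tilde v\ge U\tilde v-\kappa_n$, and switch where $L_{g_n}\tilde v-\tilde v>3\kappa_n$. Since $\kappa_n$ is excessive, the true gain is at least $\kappa_n\ge\varepsilon_nv_{n-1}^+$ at each switch, and $Uv_{n-1}-L_{f_n}v_{n-1}\le6\kappa_n$. So (a) and (b) hold, and the errors $\varepsilon_n$ need not be summable.

## 4. The size of the margin

We first show that corollary 2 fails without a margin. The model is a variant of examples of Blackwell (1967) and Ornstein (1969).

**Example.** Let $S=\{0,1,2,\dots\}$, where $0$ is absorbing and has no rewards. In state $k\ge1$, the action *stop* pays $4^k-2^k$ and leads to $0$. The action *go* pays nothing and leads to $k+1$ with probability $1/4$, and to $0$ otherwise. Starting in $k$ and stopping at $j\ge k$ yields $4^k(1-2^{-j})$, so $u(k)=v(k)=4^k$.

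If $f_0$ always stops, *go* has gain $2^{k-1}\ge1$ in state $k$. With $\varepsilon_1<1$, rule (3.3) forces $f_1$ to go everywhere, so $v_1=0$. Now *stop* has gain at least $2$ everywhere, and $f_2=f_0$ on $\{1,2,\dots\}$. The iteration cycles between two strategies, neither of which is optimal from any $k\ge1$. Procedure 3.1 converges to $v$.

The next theorem shows that the notion of margin cannot be weakened within the class of thresholds that depend on the current value only.

**Theorem 4.** For a function $\varphi:\mathbb R\to[0,\infty)$ the following are equivalent.

i) $\inf_{x\ge\eta}\varphi(x)/x>0$ for every $\eta>0$.

ii) In every model satisfying (1.1), if $v_f$ is finite and $L_gv_f-v_f>\varphi(v_f)$ wherever $g\ne f$, then $v_g\ge v_f$.

If i) fails, there is a counterexample to ii) with two actions and nonnegative rewards, in which $L_gv_f=Uv_f$ and $v_g\le v_f/2$.

*Proof:* Under i), a step as in ii) has a margin, so lemma 2 applies.

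Suppose that i) fails. Then there are $\eta>0$ and $x_k\ge\eta$ with $\varphi(x_k)/x_k\to0$. Put $\theta_k:=2^{-k-2}$ for $k\ge1$. After passing to a subsequence we may assume that
$$\varphi(x_k)<\theta_kx_k,\qquad x_{k+1}\ge(1-\theta_k)x_k .$$
Indeed, if the sequence is unbounded we make it increasing. Otherwise we make it converge to some $x\ge\eta$, with $|x_k-x|\le\theta_kx/2$.

Take the state space of the example. In state $k\ge1$, let *stop* pay $x_k$ and lead to $0$. Let *go* pay $2\theta_kx_k$ and lead to $k+1$ with probability $(1-\theta_k)x_k/x_{k+1}$, and to $0$ otherwise.

From $k$, the probability of reaching $j\ge k$ is at most $x_k/x_j$. Under any strategy, the expected reward from *go* actions is therefore at most $\sum_{j\ge k}2\theta_jx_k\le x_k/2$, and that from stopping is at most $x_k$. Thus (1.1) holds.

Let $f$ stop and $g$ go in all states $k\ge1$, with $f(0)=g(0)$. Then $v_f(k)=x_k$, and the gain in $k$ is $\theta_kx_k>\varphi(x_k)$. But $v_g(k)\le x_k/2$. □

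## 5. Nearly optimal stationary strategies

Theorem 2 concerns the values $v_n$. In this section we make the decision rules converge as well, by using a fixed threshold $\delta:S\to(0,\infty)$.

**5.1.** For $n=1,2,\dots$: in each state $i$ with $Uv_{n-1}(i)>v_{n-1}(i)+\delta(i)$, let $f_n(i)$ be any action whose gain exceeds $\delta(i)$. In all other states put $f_n(i):=f_{n-1}(i)$.

We first show that a suitable local bound on $Uw-w$ gives a global error bound. The proof treats one state at a time, an idea due to Ornstein (1969).

**Lemma 3.** Let $f_0$ be admissible, and let $h$ be excessive with $h(i)>0$ whenever $v_0(i)<\bar v(i)$. There is a function $\delta:S\to(0,\infty)$ such that every $w\in W$ with $Uw\le w+\delta$ satisfies $w\ge\bar v-h$.

*Proof:* For $\gamma:S\to[0,\infty)$ put
$$T_\gamma w:=\max(v_0,\,Uw-\gamma),\qquad w^\gamma:=\lim_nT_\gamma^nv_0 .$$
As in theorem 1, $w^\gamma$ is the least $w\in W$ with $Uw\le w+\gamma$. In particular $v_0\le w^\gamma\le w^0=\bar v$. By induction on $N$, for constants $c\ge0$,
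$$\gamma'\le\gamma+ce\quad\text{implies}\quad T_{\gamma'}^Nv_0\ge T_\gamma^Nv_0-Nce.\tag{5.2}$$
It suffices to find $\delta>0$ with $w^\delta\ge\bar v-h$.

Enumerate $S$ as $i_1,i_2,\dots$. We choose a nonincreasing sequence of positive numbers $c_j=\delta(i_j)$ recursively. Let $\delta_j$ equal $\delta$ on $\{i_1,\dots,i_j\}$ and $0$ elsewhere, and put $w_j:=w^{\delta_j}$, so that $w_0=\bar v$. Given $\delta_{j-1}$, we choose $c_j$ so small that
$$w^\gamma(i_j)\ge w_{j-1}(i_j)-2^{-j}h(i_j)\quad\text{whenever }0\le\gamma\le\delta_{j-1}+c_je.\tag{5.3}$$
If $h(i_j)=0$, both sides equal $v_0(i_j)$ for any choice. Otherwise take $N$ with
$$T_{\delta_{j-1}}^Nv_0(i_j)\ge w_{j-1}(i_j)-2^{-j-1}h(i_j),$$
and require $Nc_j\le2^{-j-1}h(i_j)$. Then (5.3) follows from (5.2). Since the $c_j$ are nonincreasing, (5.3) applies both to $\gamma=\delta_j$ and to $\gamma=\delta$.

Put $y:=\min(w_{j-1},\,w_j+2^{-j}h)$, which lies in $W$. For $i\ne i_j$ we have $\delta_j(i)=\delta_{j-1}(i)$. As $h$ is excessive,
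$$Uy(i)\le\min\{Uw_{j-1}(i),\ Uw_j(i)+2^{-j}h(i)\}\le y(i)+\delta_{j-1}(i).$$
At $i_j$, (5.3) with $\gamma=\delta_j$ gives $y(i_j)=w_{j-1}(i_j)$. Since $Uy\le Uw_{j-1}$, the inequality $Uy\le y+\delta_{j-1}$ holds there too. By minimality $y\ge w_{j-1}$, and hence $w_j\ge w_{j-1}-2^{-j}h$ on all of $S$.

Summing these inequalities gives $w_{j-1}\ge\bar v-(1-2^{1-j})h$. Now (5.3) with $\gamma=\delta$ gives $w^\delta(i_j)\ge\bar v(i_j)-h(i_j)$ for every $j$. □

**Theorem 5.** Let the model satisfy (1.1) and be equalizing. Let $f_0$ be admissible and satisfy H. Let $h$ be excessive, with $h(i)>0$ whenever $v_0(i)<v(i)$. Then there is a function $\delta>0$ such that, for all choices made in 5.1:

i) the action in state $i$ changes at most $(v(i)-v_0(i))/\delta(i)$ times;

ii) the eventual decision rule $f$ satisfies $v_f\ge v-h$.

*Proof:* We have $\bar v=v$, and we take $\delta$ from lemma 3. By lemma 2 i), $v_n\ge L_{f_n}v_{n-1}\ge v_{n-1}$. So every change in state $i$ raises the value there by more than $\delta(i)$. This proves i).

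Let $\hat v:=\lim_nv_n$. For each $i$ and all large $n$,
$$Uv_n(i)\le v_n(i)+\delta(i)\quad\text{and}\quad v_n(i)=L_fv_n(i).$$
By (2.1), $U\hat v\le\hat v+\delta$ and $\hat v=L_f\hat v$. The first relation and lemma 3 give $\hat v\ge v-h$. The second gives
$$\hat v=\sum_{j<k}P_f^jr_f+P_f^k\hat v\le\sum_{j<k}P_f^jr_f+P_f^kv .$$
As the model is equalizing, letting $k\to\infty$ yields $\hat v\le v_f$. □

**Corollary 3.** Let the model satisfy (1.1) and be strongly convergent, and put $z:=\sup_R\mathbb E_R\sum_n|r(X_n,A_n)|$. For every $f_0$ and $\varepsilon>0$ there is a function $\delta>0$ for which 5.1 converges to a decision rule $f$ with
$$v_f\ge v-\varepsilon\min(e,z).$$

*Proof:* As in (1.2), $P_gz\le z$ for all $g$. So $h:=\varepsilon\min(e,z)$ is excessive. Where $z=0$ we have $v_0=v=0$. Apply corollary 1 iii) and theorem 5. □

This contains theorems 6 and 7 of Van Hee and Van der Wal (1977), without their uniformity assumptions. The existence of uniformly nearly optimal stationary strategies has a large literature. See Ornstein (1969), Feinberg and Sonin (1983), who measure the error by excessive functions, Van der Wal (1984), Kiefer, Mayr, Shirmohammadi and Totzke (2021), and the survey by Feinberg (2002). The point of theorem 5 is that such a strategy is the limit of Howard's iterates.

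## 6. General state spaces

In this section $S$ and $A$ are Borel spaces, and $r$ and $Q$ are Borel measurable. Decision rules are universally measurable. The suprema defining $u$ and $v$ are taken over all universally measurable strategies, which may be randomized and history dependent. We keep assumption (1.1), and we use three facts from Bertsekas and Shreve (1978).

i) The function $u$ is universally measurable and satisfies (1.2) (corollary 9.4.1 and proposition 9.8).

ii) If $w\le u$ is universally measurable and $g$ is a decision rule, then $L_gw$ and $v_g$ are universally measurable (propositions 7.44–7.46).

iii) If $w\le u$ is upper semianalytic, then so is $Uw$. If moreover $Uw$ is finite, then for every $\varepsilon>0$ there is a decision rule $g$ with $L_gw\ge Uw-\varepsilon e$ (propositions 7.47, 7.48 and 7.50).

Lemmas 1 and 2 use only (1.1), (1.2) and the Markov property, so they remain valid. Let $f_0$ be Borel measurable and admissible. Then $v_0$ is Borel and all $U^kv_0$ are upper semianalytic. Theorem 1 holds with the same proof, with $W$ restricted to universally measurable functions. If $A$ is countable, procedure 3.1 can be carried out with Borel decision rules, and theorem 2 also holds with the same proof.

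For uncountable $A$, step 3.1 i) is problematic, because $v_{n-1}$ need not be upper semianalytic. Yu and Bertsekas (2015) avoid this difficulty by giving up exact evaluation and monotone improvement. We keep both, and instead take the candidates from a list. By iii) there are decision rules $g_{k,m}$ with
$$L_{g_{k,m}}U^kv_0\ge U^{k+1}v_0-e/m,\qquad k\ge0,\ m\ge1 .$$

**Theorem 6.** Assume (1.1) and let $f_0$ be Borel measurable and admissible. Let $g_1,g_2,\dots$ be any sequence of decision rules in which each $g_{k,m}$ occurs infinitely often. Define $f_n$ by the two-sided version of step 3.1 ii). Then every $f_n$ is universally measurable, and $v_n\uparrow\bar v$ everywhere on $S$. In particular, $v_n\uparrow v$ if and only if condition H holds.

*Proof:* Measurability follows by induction from ii). As in the proof of theorem 2, lemma 2 shows that $v_n\uparrow\hat v\le\bar v$. It also gives
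$$v_n\ge L_{f_n}v_{n-1}\ge L_{g_n}v_{n-1}-\varepsilon_n|v_{n-1}| .$$
Let $n\to\infty$ through the indices with $g_n=g_{k,m}$. By monotone convergence, $\hat v\ge L_{g_{k,m}}\hat v$. So if $\hat v\ge U^kv_0$, then $\hat v\ge U^{k+1}v_0-e/m$ for all $m$. By induction $\hat v\ge U^kv_0$ for all $k$, and hence $\hat v=\bar v$. The last assertion is theorem 1 iii). □
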